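# A SHORT PROOF OF THE TURNPIKE THEOREM FOR CONVEX PROBLEMS WITH UNDISCOUNTED INTEGRAL FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Mammadov's turnpike theorem for a differential inclusion with compact convex graph and a concave, undiscounted utility. Its main hypothesis is that, between any two states, either the utility is strictly concave or the mapping is strictly convex. The other hypotheses are the existence of good trajectories, non-satiation and a Slater condition. The proof consists of one supporting hyperplane, one midpoint comparison and one integration. It also gives Mammadov's two companion theorems.

*Mathematics Subject Classification.* 49J24, 37C70.

*Key words and phrases.* Turnpike property; convex problem; differential inclusion; supporting hyperplane; value loss.

## 1. Introduction

We study the optimal control problem

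$$\dot x\in a(x),\qquad x(0)=x^0, \tag{1}$$

$$\text{Maximize:}\quad J_T(x(\cdot))=\int_0^T u(x(t))\,dt. \tag{2}$$

The state ranges over a compact convex set $\Omega\subset R^n$ containing $x^0$. The sets $a(x)\subset R^n$ are non-empty and compact, and they depend continuously on $x$ in the Hausdorff metric. The problem is *convex*: the set

$$\operatorname{graph}a=\{(x,y):\ x\in\Omega,\ y\in a(x)\}$$

is convex, and $u:\Omega\to R$ is continuous and concave. These hypotheses are in force throughout.

The turnpike property, named in [4], says that the time which optimal or nearly optimal trajectories spend outside any given neighborhood of the best stationary point $x^*$ is bounded independently of $T$. Mammadov [10, Theorem 3.1] established it for (1), (2) under Assumptions A1–A4 below, which allow the required strictness to be shared between $a$ and $u$. Inclusions with convex graph are also the subject of his earlier note [8].

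The proof in [10] is the only proof of the full theorem known to us. It first verifies two of the three parts of the main hypothesis of a theorem for non-convex problems [9]. Since the remaining part can fail, it then adapts the proof of that theorem. That proof uses Lipschitz continuity of $a$, approximation by continuously differentiable trajectories [5], and a decomposition of $[0,T]$ into countably many sets on which motions in opposite directions are paired.

A much older approach is the value loss method of Radner [12], Gale [6] and McKenzie [11], developed in continuous time by Brock and Haurie [1] and by Carlson, Haurie and Leizarowitz [2]. For problem (1), (2) it requires a vector $q$ such that, for each $\varepsilon>0$ and some $\delta=\delta(\varepsilon)>0$,

$$u(x)+qy\le u(x^*)-\delta\quad\text{whenever } y\in a(x),\ \|x-x^*\|\ge\varepsilon. \tag{3}$$

In control theory this is called strict dissipativity with a linear storage function; see [7, 14]. For affine dynamics and a strictly concave utility, a Lagrange multiplier of the stationary problem is known to serve as $q$; see [3] and [7, Section 3.2]. That criterion does not cover Mammadov's theorem, where $u$ may even be linear. Indeed, [10] lists (3) among the additional assumptions it aims to avoid.

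Our observation is that (3) follows from Mammadov's hypotheses. A single supporting hyperplane gives a weight $\lambda$ for utility and a price $p$ for velocity. Assumption A4 forces $\lambda>0$, so the value loss detects strict concavity of $u$. Assumption A3 forces $p\ne0$, so it also detects strict convexity of $a$. The loss therefore vanishes only at $x^*$, and all assertions of the theorem follow from one integral inequality. The non-convex theory, the smoothing of trajectories and the decomposition of $[0,T]$ are no longer needed.

The value loss method itself is not new, and for strictly concave $u$ our argument is the classical one. Some ingredients also have counterparts in [10]. Lemma 4.5 there notes that strict convexity of $a$ passes to its support function. Inequalities (27) and (29) there are close to our (6), but serve as input to the method of [9]. Section 5.3 there contains the integration in the degenerate case $\lambda=0$. We use none of these results. Beyond elementary analysis, we need only the supporting hyperplane theorem.

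## 2. Definitions and Main Assumptions

We keep the notation of [10]. The scalar product is written $xy$, the Euclidean norm is $\|\cdot\|$, and $d$ is the diameter of $\Omega$.

A *trajectory* is an absolutely continuous function $x:[0,T]\to\Omega$ with $x(0)=x^0$ and $\dot x(t)\in a(x(t))$ for almost all $t$. As in [10], the set $X_T$ of trajectories is assumed non-empty for every $T>0$. Let $J_T^*$ be the supremum of $J_T$ over $X_T$.

**Definition 2.1.** For $\xi\ge0$, a trajectory $x(\cdot)\in X_T$ is *$\xi$-optimal* if $J_T(x(\cdot))\ge J_T^*-\xi$. It is *optimal* if this holds with $\xi=0$.

The set of *stationary points* $M=\{x\in\Omega:\ 0\in a(x)\}$ is compact, because $\operatorname{graph}a$ is compact. It is also non-empty. Under Assumption A4 below this is immediate. In general, the mean velocity $(x(T)-x^0)/T$ of any $x(\cdot)\in X_T$ lies in the compact convex set $a(\Omega)=\bigcup_{x\in\Omega}a(x)$, and letting $T\to\infty$ gives $0\in a(\Omega)$.

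**Definition 2.2.** Put $u^*=\max_{x\in M}u(x)$. A point of $M$ at which this maximum is attained is an *optimal stationary point*.

The four assumptions of [10] are as follows.

**Assumption A1** (good trajectories). There is $b<\infty$ such that, for each $T>0$, some $x(\cdot)\in X_T$ satisfies $J_T(x(\cdot))\ge u^*T-b$.

**Assumption A2** (shared strictness). For all distinct $x_1,x_2\in\Omega$ and all $\alpha\in(0,1)$, at least one of the following relations holds:

$$u(\alpha x_1+(1-\alpha)x_2)>\alpha u(x_1)+(1-\alpha)u(x_2), \tag{4}$$

$$\operatorname{int}a(\alpha x_1+(1-\alpha)x_2)\supset\alpha a(x_1)+(1-\alpha)a(x_2). \tag{5}$$

**Assumption A3** (non-satiation). $u(x')>u^*$ for some $x'\in\Omega$.

**Assumption A4** (Slater condition). $0\in\operatorname{int}a(\tilde x)$ for some $\tilde x\in\Omega$.

The requirement $x_1\ne x_2$ in A2 is implicit in [10], since both relations fail when $x_1=x_2$. The mapping $a$ is called *strictly convex* if (5) holds for all distinct $x_1,x_2$ and all $\alpha\in(0,1)$.

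In [10] it is further assumed that $M\subset\operatorname{int}\Omega$ and that all trajectories stay in a closed subset of $\operatorname{int}\Omega$. We need neither condition.

## 3. Main results

The main theorem is the following [10, Theorem 3.1].

**Theorem 3.1.** *Let the convex problem (1), (2) satisfy A1–A4. Then it has exactly one optimal stationary point $x^*$, and the following assertions hold.*

*1) There is $C<\infty$ such that, for all $T>0$ and all $x(\cdot)\in X_T$,*

$$\int_0^T(u(x(t))-u^*)\,dt\le C.$$

*2) For every $\xi\ge0$ and $\varepsilon>0$ there is $K_\varepsilon<\infty$ such that, for all $T>0$ and all $\xi$-optimal $x(\cdot)\in X_T$,*

$$\operatorname{meas}\{t\in[0,T]:\ \|x(t)-x^*\|\ge\varepsilon\}\le K_\varepsilon.$$

*3) An optimal trajectory with $x(t_1)=x(t_2)=x^*$ is equal to $x^*$ on all of $[t_1,t_2]$.*

When the strictness comes entirely from $u$ or entirely from $a$, one of A3 and A4 can be omitted [10, Theorems 3.3 and 3.5].

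**Theorem 3.2.** *Let the convex problem (1), (2) satisfy A1 and A4, and let $u$ be strictly concave. Then it has exactly one optimal stationary point, and assertions 1–3 hold.*

**Theorem 3.3.** *Let the convex problem (1), (2) satisfy A1 and A3, and let $a$ be strictly convex. Then it has exactly one optimal stationary point, and assertions 2 and 3 hold.*

## 4. Preliminary results

We use the supporting hyperplane theorem in the following form [13, Section 11]: *if a convex set $S\subset R^m$ contains the origin, but not in its interior, then some non-zero linear functional is non-positive on $S$.*

**Lemma 4.1.** *There are $\lambda\ge0$ and $p\in R^n$, not both zero, such that*

$$\lambda(u(x)-u^*)+py\le0\quad\text{for all }(x,y)\in\operatorname{graph}a. \tag{6}$$

*If A4 holds, then $\lambda>0$. If A3 holds, then $p\ne0$.*

**Proof.** Since $u$ is concave and $\operatorname{graph}a$ is convex, the set

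$$S=\{(s,y)\in R\times R^n:\ s\le u(x)-u^*\text{ and }y\in a(x)\text{ for some }x\in\Omega\}$$

is convex. By the definition of $u^*$, we have $(s,0)\in S$ if and only if $s\le0$. So the origin lies in $S$ but not in its interior, and there is $(\lambda,p)\ne0$ with $\lambda s+py\le0$ on $S$. This gives (6), and the point $(-1,0)\in S$ gives $\lambda\ge0$.

If $\lambda=0$, then $p\neq0$ and (6) confines every $a(x)$ to the half-space $\{y:\ py\le0\}$, so A4 fails. If $p=0$, then $\lambda>0$ and (6) gives $u\le u^*$ on $\Omega$, so A3 fails. ∎

Fix such a pair $(\lambda,p)$ and define the *value loss*

$$L(x)=\lambda(u^*-u(x))-c(x),\qquad\text{where }\ c(x)=\max_{y\in a(x)}py. \tag{7}$$

The function $L$ is continuous because $u$ and $a$ are, and $L\ge0$ by (6). It vanishes at every optimal stationary point, since there $u=u^*$ and $c\ge0$.

**Lemma 4.2.** *Let $L(x_1)=L(x_2)=0$ and $\alpha=\frac12$. If A4 holds, then (4) fails. If A3 holds, then (5) fails.*

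**Proof.** Choose $y_i\in a(x_i)$ with $py_i=c(x_i)$, and let $(x,y)\in\operatorname{graph}a$ be the midpoint of $(x_1,y_1)$ and $(x_2,y_2)$. Then

$$\lambda\Big[u(x)-\frac{u(x_1)+u(x_2)}2\Big]+\big[c(x)-py\big]=\frac{L(x_1)+L(x_2)}2-L(x)\le0.$$

Both terms on the left are non-negative, so both are zero. Under A4 we have $\lambda>0$, so the first bracket vanishes and (4) fails. Under A3 we have $p\ne0$, so $y$ maximizes a non-zero linear functional over $a(x)$. Hence $y\notin\operatorname{int}a(x)$, and (5) fails. ∎

## 5. Proof of Theorems

### 5.1. Proof of Theorem 3.1

By Lemma 4.2, two distinct zeros of $L$ would violate A2. Hence the optimal stationary point $x^*$ is unique, and

$$L(x)>0\quad\text{for all }x\in\Omega\setminus\{x^*\}. \tag{8}$$

Along any trajectory, (7) gives

$$\lambda(u(x(t))-u^*)+L(x(t))=-c(x(t))\le-p\dot x(t)$$

for almost all $t$. Integrating over $[t_1,t_2]\subset[0,T]$, we obtain

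$$\lambda\int_{t_1}^{t_2}(u(x(t))-u^*)\,dt+\int_{t_1}^{t_2}L(x(t))\,dt\ \le\ p\,(x(t_1)-x(t_2))\ \le\ \|p\|\,d. \tag{9}$$

*Assertion 1.* Since $L\ge0$ and $\lambda>0$, inequality (9) on $[0,T]$ gives the bound with $C=\|p\|d/\lambda$.

*Assertion 2.* By (8) and compactness, there is $\delta_\varepsilon>0$ such that $L(x)\ge\delta_\varepsilon$ for all $x\in\Omega$ with $\|x-x^*\|\ge\varepsilon$. By A1, a $\xi$-optimal trajectory satisfies $J_T(x(\cdot))-u^*T\ge-b-\xi$. So (9) on $[0,T]$ gives

$$\delta_\varepsilon\operatorname{meas}\{t\in[0,T]:\ \|x(t)-x^*\|\ge\varepsilon\}\le\int_0^TL(x(t))\,dt\le\|p\|d+\lambda(b+\xi).$$

Take $K_\varepsilon=(\|p\|d+\lambda(b+\xi))/\delta_\varepsilon$.

*Assertion 3.* Let $x(\cdot)$ be optimal, with $x(t_1)=x(t_2)=x^*$ and $t_1<t_2$. Since $0\in a(x^*)$, replacing $x(\cdot)$ by the constant $x^*$ on $[t_1,t_2]$ produces another trajectory. By optimality, the first integral in (9) is therefore non-negative. As $p(x(t_1)-x(t_2))=0$, it follows that $\int_{t_1}^{t_2}L(x(t))\,dt\le0$. The integrand is continuous and non-negative, so it vanishes identically. By (8), $x(t)=x^*$ on $[t_1,t_2]$. ∎

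**Remark 5.1.** The proof shows that under A1–A4 condition (3) holds with $q=p/\lambda$ and $\delta=\delta_\varepsilon/\lambda$. It also gives an explicit constant. If $a(\tilde x)$ contains the closed ball of radius $r>0$ about $0$, then (6) at the point $(\tilde x,\,rp/\|p\|)$ yields $\|p\|/\lambda\le(u^*-u(\tilde x))/r$. Thus assertion 1 holds with $C=d\,(u^*-u(\tilde x))/r$.

### 5.2. Proof of Theorem 3.2

Relation (4) holds for all distinct points, and A4 is assumed. By Lemma 4.2, $L$ has only one zero, so $x^*$ is unique and (8) holds. The argument following (8) uses only (8), A1 and $\lambda>0$, so it gives assertions 1–3. ∎

### 5.3. Proof of Theorem 3.3

Relation (5) holds for all distinct points, and A3 is assumed. By Lemma 4.2, $x^*$ is again unique and (8) holds. The proofs of (9) and of assertions 2 and 3 use only (8), A1 and $\lambda\ge0$, so they apply unchanged. ∎
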